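# Sharp Guarantees for Experimental Design in Misspecified Dynamical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of $K$ initial conditions for learning a Gaussian Process correction to a $d$-dimensional differential equation, when future trajectories can only be predicted from the uncorrected model. Shulkind, Horesh and Avron showed that greedy selection collects a $1-1/e$ fraction of the optimal information, less an additive loss. With $N$ readings and covariance error $\rho$ in units of the noise variance, their loss is at least $\rho(dN)^{5/2}$, and it is infinite once $\rho\ge(dN)^{-3/2}$.

Under the same hypothesis we determine the optimal loss. For every approximation ratio $0<\alpha<1-1/e$ it is $\Theta_\alpha(dN\log(1+\rho+N\rho^2))$. Greedy selection attains this, and no design fixed in advance does better. We then show that pilot experiments remove the loss. For problems with polylogarithmic information gain, $r$ rounds tolerate corrections of amplitude $K^{-1/(2r)}$ up to logarithms, against $K^{-5/2}$ in the earlier analysis. For $C^s$ dynamics with $s>d/2$, two rounds suffice with no smallness assumption. Both thresholds are optimal.

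**Key words.** Model Misspecification, Dynamical Systems, Experimental Design, Gaussian Processes, Minimax Bounds, Adaptivity.

**AMS subject classifications.** 62K05, 37M05, 62G08, 68W25

## 1. Introduction

Differential equation models are assembled from the effects that a modeler understands, and the omitted effects appear later as prediction error. One remedy keeps the expert model and learns an additive correction from data. Gaussian Processes (GPs) have been a standard description of such corrections since Kennedy and O'Hagan [8]. When data are costly, one must also decide which experiments to run. For a static field, information gain is monotone and submodular, so greedy selection is within a factor $1-1/e$ of optimal [10, 14]. This remains true in infinite dimensions [1].

A dynamical system adds a circularity. The experimenter chooses only the initial condition, and the states at which the correction is measured depend on the correction itself. Shulkind, Horesh and Avron [17] resolve this by planning on the trajectories of the uncorrected model. They bound the gap between planned and true information by

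$$-dN\log\bigl(1-\rho\,(dN)^{3/2}\bigr),\tag{1.1}$$

where $N$ is the total number of readings and $\rho$ is the largest covariance error divided by the smallest noise variance. Their main theorem concludes that greedy selection is a $(1-1/e)$-approximation up to an additive term of this order.

Later work on learning dynamics has been largely sequential. It includes information-based selection of inputs and initial conditions [4, 6], guarantees for models that are linear in their parameters [12, 21], and convergence of posterior uncertainty under optimistic exploration [19]. These guarantees concern estimation error, control cost or residual uncertainty. For comparison with the best $K$ experiments on the true system, we know of no improvement on (1.1). That bound leaves three questions:

- How large is the loss caused by planning on the wrong trajectories?
- How much misspecification can be tolerated if the plan may be revised a few times?
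- Must the correction be small at all?

In this study we answer the first question with matching upper and lower bounds for all values of the parameters, in exactly the setting of [17] (Theorems 4.5 and 4.7). Our discrepancy bound is always smaller than (1.1) by a factor of at least $d^{3/2}N$.

The other two questions concern adaptive design, which [17] left open. Fix the signal-to-noise ratio and ask how large the correction may be if we require a $1-1/e-o(1)$ fraction of the optimum with additive loss $o(1)$. Up to logarithmic factors, and under the hypotheses of the results cited, the answers are as follows.

| Procedure | Tolerated amplitude | Matching lower bound |
|---|---|---|
| One round, analysis of [17] | $K^{-5/2}$ | – |
| One round (Corollary 4.6) | $K^{-1/2}$ | Theorem 4.10 |
| $r$ rounds (Corollary 4.9) | $K^{-1/(2r)}$ | Theorem 4.10 |
| Two rounds, $C^s$ dynamics, $s>d/2$ (Theorem 4.11) | any fixed amplitude | impossible for $s\le d/2$ |

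Several of our tools are borrowed. Maximum-variance sampling and its analysis come from GP bandits [18, 20], and the way it amplifies systematic errors parallels [11]. Hard instances that reveal one layer per round are known in parallel optimization [15] and reinforcement learning [7]. The result for smooth dynamics uses barycentric spanners [2] and the classical hidden-bump argument [16].

**Study structure.** Section 2 sets up the problem, and Section 3 collects what we need about GP regression. Section 4 contains the design guarantees and the lower bounds. Section 5 compares the bounds numerically, and Section 6 concludes.

## 2. Problem Formulation

Following [17], the true and approximate systems in $\mathbb R^d$ are

$$\dot y_x=\mathbf G(y_x)+\mathbf F(y_x),\qquad \dot{\tilde y}_x=\mathbf G(\tilde y_x),\qquad y_x(0)=\tilde y_x(0)=x .$$

The field $\mathbf G$ is known and the correction $\mathbf F$ is not. Solutions are assumed to exist uniquely on $[0,t_f]$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

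### 2.1. Initial Conditions

Candidates come from a finite set $\mathcal Y\subset\mathbb R^d$ of size $n\ge K$. A *design* is a set $S\subseteq\mathcal Y$ with at most $K$ elements.

An *$r$-round procedure* performs at most $K$ experiments in $r$ batches. Each batch may depend on earlier data and on private randomness. The design of the procedure is the set of initial conditions it uses, so a repeated experiment is charged to the budget but counted once. The setting of [17] is $r=1$.

### 2.2. An Observation Model

An experiment started at $x$ records the states $y_x(t_i)$ at fixed times $t_1<\dots<t_T$ in $[0,t_f]$. It also records the *readings*

$$\mathbf F(y_x(t_i))+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma_\epsilon),$$

with independent noise for each reading. We put $N=KT$. The eigenvalues of $\Sigma_\epsilon$ are $0<\sigma_1^2\le\dots\le\sigma_d^2$, and we write $\sigma=\sigma_1$ and $\bar\sigma=\sigma_d$.

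## 3. Correction Estimation

In this section we record a regression bound that will be used to refine predicted trajectories.

### 3.1. Gaussian Processes

The components of $\mathbf F$ are modeled as independent centered GPs with kernel $k$. For points $z_1,\dots,z_m$, let $C=[k(z_i,z_j)]$ and $\mathbf k(z)=[k(z_i,z)]$. Regression at noise level $\bar\sigma$ has weights and posterior variance

$$w(z)=(C+\bar\sigma^2I)^{-1}\mathbf k(z),\qquad V_m(z)=k(z,z)-\mathbf k(z)^\top w(z).$$

The *maximum-variance rule* on a compact set $Z$ chooses each $z_l\in Z$ to maximize $V_{l-1}$.

### 3.2. Feature Space Representation

Write $k(y,y')=\langle\phi(y),\phi(y')\rangle$. Suppose $\phi$ is continuous on a compact set $\mathcal D$ and $\|\phi\|\le\kappa$ there. For positive semidefinite $A$ let $\ell(A)=\log\det(I+A)$, and define

$$\Gamma=\max_{z_1,\dots,z_K\in\mathcal D}\ell\bigl(\bar\sigma^{-2}[k(z_i,z_j)]\bigr),\qquad H=\sqrt{(1+\kappa^2/\bar\sigma^2)\,\Gamma}.$$

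**Lemma 3.1** (cf. [18, 20]). *After $m\le K$ steps of the maximum-variance rule on a compact $Z\subseteq\mathcal D$, every $z\in Z$ satisfies*

$$\Bigl\|\phi(z)-\sum_l w_l(z)\phi(z_l)\Bigr\|\le\frac{\bar\sigma H}{\sqrt m},\qquad \|w(z)\|_2\le\frac H{\sqrt m},\qquad\|w(z)\|_1\le H.$$

*Proof.* Posterior variances decrease, so $V_m(z)\le V_{l-1}(z_l)$ for every $l\le m$. Successive Schur complements give $\sum_l\log(1+V_{l-1}(z_l)/\bar\sigma^2)\le\Gamma$. Also $V\le(\kappa^2+\bar\sigma^2)\log(1+V/\bar\sigma^2)$ for $0\le V\le\kappa^2$. Hence $V_m(z)\le\bar\sigma^2H^2/m$. Expanding the square shows that

$$V_m(z)=\Bigl\|\phi(z)-\sum_lw_l(z)\phi(z_l)\Bigr\|^2+\bar\sigma^2\|w(z)\|_2^2 .$$

This gives the first two bounds. The third follows by Cauchy–Schwarz. ∎

## 4. Experimental Design

We first settle the one-round problem, in Sections 4.1–4.4. We then study what further rounds can achieve.

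### 4.1. D-Bayes Optimality

Let $C_S$ be the kernel matrix of the states $y_x(t_i)$, $x\in S$, $i\le T$. Let $\tilde C_S$ be that of the states $\tilde y_x(t_i)$. The objective of [17], its proxy and the optimum are

$$G(S)=\sum_{j=1}^d\ell(C_S/\sigma_j^2),\qquad\tilde G(S)=\sum_{j=1}^d\ell(\tilde C_S/\sigma_j^2),\qquad G^\star=\max_{|S|\le K}G(S).$$

These are the log-determinant formulas of [17] after diagonalizing $\Sigma_\epsilon$. Thus $G(S)$ is twice the mutual information between the GP and the readings, with the sampling locations regarded as given. As in [17], the guarantees hold for each fixed correction $\mathbf F$. The benchmark $G^\star$ is computed with full knowledge of the true trajectories.

### 4.2. Output Trajectory Proxy

The hypothesis of [17] is that, for all $x,x'\in\mathcal Y$ and all $i,i'$,

$$\bigl|k(y_x(t_i),y_{x'}(t_{i'}))-k(\tilde y_x(t_i),\tilde y_{x'}(t_{i'}))\bigr|\le\delta.\tag{4.1}$$

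Put $\rho=\delta/\sigma^2$ and define the concave, nondecreasing function

$$\psi(\gamma)=N\log\Bigl(1+\rho\min\bigl\{\sqrt N,\,1+\sqrt\gamma\bigr\}\Bigr).$$

**Theorem 4.1.** *Under (4.1), every design $S$ satisfies*

$$|G(S)-\tilde G(S)|\le d\,\psi\bigl(\min\{G(S),\tilde G(S)\}/d\bigr)\le dN\log(1+\rho\sqrt N).$$

*Proof.* Let $A$ and $A+E$ be positive semidefinite $N\times N$ matrices with $|E_{ij}|\le\rho$, and put $R=(I+A)^{-1}$. The matrix $I+R^{1/2}ER^{1/2}$ is positive definite. The arithmetic–geometric mean inequality for its eigenvalues gives

$$\ell(A+E)-\ell(A)\le N\log\bigl(1+\operatorname{tr}(RE)/N\bigr).$$

Since $\|E\|_F\le N\rho$ and $\|R\|_F\le\sqrt N$, we have $\operatorname{tr}(RE)\le N\rho\sqrt N$. Moreover, if $\lambda_i$ are the eigenvalues of $A$, then

$$\|I-R\|_F^2=\sum_i\Bigl(\frac{\lambda_i}{1+\lambda_i}\Bigr)^2\le\sum_i\log(1+\lambda_i)=\ell(A).$$

It follows that

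$$\operatorname{tr}(RE)=\operatorname{tr}E-\operatorname{tr}((I-R)E)\le N\rho\bigl(1+\sqrt{\ell(A)}\bigr).$$

Together these bounds give $\ell(A+E)-\ell(A)\le\psi(\ell(A))$.

Pad $C_S$ and $\tilde C_S$ with zeros to size $N$, and take $A=\tilde C_S/\sigma_j^2$ and $A+E=C_S/\sigma_j^2$. Summing over $j$ and using concavity yields $G(S)-\tilde G(S)\le d\psi(\tilde G(S)/d)$. Exchanging the two matrices yields $\tilde G(S)-G(S)\le d\psi(G(S)/d)$. ∎

This bound is at most $\rho\,dN^{3/2}$, whereas (1.1) is at least $\rho(dN)^{5/2}$. When the error is described in state space, it is better to compare square roots.

**Theorem 4.2.** *Let $\phi$ be $L$-Lipschitz on a set containing the true and proxy states, and suppose corresponding states are within distance $\Delta$. Then every design satisfies*

$$\Bigl|\sqrt{G(S)}-\sqrt{\tilde G(S)}\Bigr|\le\sqrt{dN}\,L\Delta/\sigma.$$

*The proxy states may be arbitrary points.*

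*Proof.* Let $\Phi$ and $\tilde\Phi$ have the true and proxy features as columns, written in an orthonormal basis of their joint span. The function $g(s)=\sqrt{\log(1+s^2)}$ is 1-Lipschitz on $[0,\infty)$, because $\log(1+s^2)\ge s^2/(1+s^2)$ gives $0\le g'\le1$.

The number $\sqrt{G(S)}$ is the Euclidean norm of the array $(g(s_i(\Phi)/\sigma_j))_{i,j}$, where $s_i$ denotes the ordered singular values. The same holds for the proxy. Mirsky's inequality [13] states that $\sum_i(s_i(\Phi)-s_i(\tilde\Phi))^2\le\|\Phi-\tilde\Phi\|_F^2$, and the right side is at most $NL^2\Delta^2$. The triangle inequality finishes the proof. ∎

**Corollary 4.3.** *For the kernel $\kappa^2\exp(-|y-y'|^2/2\sigma_k^2)$, Theorem 4.2 holds with $L=\kappa/\sigma_k$. For the kernel $(1+\langle y,y'\rangle)^m$ on the ball $|y|\le R$, it holds with $L=m(1+R^2)^{(m-1)/2}$.*

*Proof.* In the first case, $\|\phi(y)-\phi(y')\|^2=2\kappa^2-2k(y,y')\le\kappa^2|y-y'|^2/\sigma_k^2$. In the second, take $\phi(y)=(1,y)^{\otimes m}$ and change one factor at a time. ∎

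### 4.3. Near Optimal Solution

The greedy algorithm repeatedly adds the candidate that increases $\tilde G$ the most. For any assignment of proxy states, $\tilde G$ is monotone and submodular [10, 17], so the following classical result applies.

**Lemma 4.4** ([14]; see also [9]). *If $f$ is monotone and submodular with $f(\emptyset)=0$, then $K'\le K$ greedy steps give a set of value at least $(1-e^{-K'/K})\max_{|S|\le K}f(S)$.*

We can now state the main guarantee.

**Theorem 4.5.** *Assume (4.1), and let $S^{\rm gr}$ result from $K$ greedy steps on $\tilde G$. Then*

$$G(S^{\rm gr})\ge(1-e^{-1})G^\star-2d\,\psi(G^\star/d).\tag{4.2}$$

*Consequently, for every $\eta\in(0,1)$,*

$$G(S^{\rm gr})\ge(1-e^{-1}-\eta)\,G^\star-2dN\log\bigl(1+\rho+N\rho^2/\eta\bigr).\tag{4.3}$$

*If $G^\star\le d\gamma$, an exact maximizer $\tilde S$ of $\tilde G$ satisfies*

$$G^\star-G(\tilde S)\le2d\min\{\gamma,\psi(\gamma)\}.\tag{4.4}$$

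*Proof.* By Theorem 4.1, $|G-\tilde G|\le d\psi(G^\star/d)$ on all designs. Apply this to the selected design and to a maximizer of $G$. With Lemma 4.4 we obtain (4.2). With $G\ge0$ we obtain (4.4).

For (4.3), the inequality $\rho\sqrt\gamma\le\eta\gamma/(2N)+N\rho^2/(2\eta)$ gives

$$\psi(\gamma)\le\eta\gamma/2+N\log(1+\rho+N\rho^2/\eta).$$

Substitute $\gamma=G^\star/d$ and use (4.2). ∎

**Corollary 4.6.** *In the setting of Theorem 4.2, let $\zeta\ge\sqrt{dN}L\Delta/\sigma$. Then $K'\le K$ greedy steps on the proxy give a design $S$ with*

$$G(S)\ge\bigl(1-e^{-K'/K}-2\zeta\bigr)G^\star-2\zeta.\tag{4.5}$$

*Proof.* Put $\alpha=1-e^{-K'/K}$. Theorem 4.2, used twice, and Lemma 4.4 give $\sqrt{G(S)}\ge\sqrt{\alpha G^\star}-2\zeta$. Hence $G(S)\ge\alpha G^\star-4\zeta\sqrt{G^\star}$. Now use $2\sqrt{G^\star}\le G^\star+1$. ∎

### 4.4. Optimality of the Additive Loss

Fix any $d,K,T$, any positive sampling times, and any $\delta,\sigma>0$. Let $\Sigma_\epsilon=\sigma^2I$. An *ambiguous family* consists of a smooth field $\mathbf G$, a smooth kernel, a candidate set, and smooth corrections $\mathbf F_1,\dots,\mathbf F_J$ that each satisfy (4.1). Write $G_j$ and $G_j^\star$ for the objective and the optimum under $\mathbf F_j$.

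A one-round procedure receives the same input for every $j$. The following bounds therefore apply to all such procedures, including randomized ones with unlimited computation.

**Theorem 4.7.**

*(a) For every $\gamma>0$ there is an ambiguous family with all $G_j^\star\le d\gamma$ in which every design $S$ satisfies*

$$\frac1J\sum_j\bigl(G_j^\star-G_j(S)\bigr)\ge c\,d\min\{\gamma,\psi(\gamma)\}.$$

*(b) For every $\alpha\in(0,1]$ there is an ambiguous family in which every design $S$ satisfies*

$$\frac1J\sum_j\bigl(\alpha G_j^\star-G_j(S)\bigr)\ge c_\alpha\,dN\log(1+\rho+N\rho^2).$$

*Here $c>0$ is an absolute constant and $c_\alpha>0$ depends only on $\alpha$.*

Thus (4.4) gives the minimax regret up to an absolute constant. Likewise, (4.3) gives the optimal additive loss, up to a constant, for each fixed ratio in $(0,1-1/e)$.

*Proof.* Rescale the kernel so that $\sigma=1$ and $\delta=\rho$. Every objective value then carries a factor $d$, which we omit. We call the left side of (a) or (b) the *gap*. We repeatedly use $\log(1+cz)\ge c\log(1+z)$ for $0\le c\le1$.

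*Step 1: realizing prescribed features.* Take $J$ groups of $K$ candidates, so that each group has $N$ readings. Assign to every reading two arbitrary vectors, called *nominal* and *displaced*. We construct a system whose proxy features are nominal, and whose true features under $\mathbf F_j$ are displaced in group $j$ and nominal elsewhere.

Let $\mathbf G\equiv e_1$ and place candidate $i$ at $i(t_T+1)e_1$. Let $\chi\ge0$ be a nonzero smooth bump supported in $(0,t_1/2)$, and set

$$\mathbf F_j(y)=\nu\sum_{i\in\text{group }j}\chi\bigl(y_1-i(t_T+1)\bigr)e_1 .$$

For small $\nu>0$, a trajectory of group $j$ is ahead of its proxy by the same small positive amount at all sampling times. All other trajectories agree with their proxies at those times. The $2JN$ shifted and unshifted states are distinct, so some smooth $\phi$ takes the prescribed values at them.

The bumps vanish at all these states. We may therefore append them to $\phi$, so that every $\mathbf F_j$ is even a linear function of the features.

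*Step 2: the diagonal family.* Let all nominal vectors be zero. Let the displaced vectors be mutually orthogonal with squared norm $b\le\rho$. Then (4.1) holds, and

$$G_j^\star=N\log(1+b),\qquad\sum_jG_j(S)\le N\log(1+b).\tag{4.6}$$

*Step 3: the frame family.* Choose an integer $W\ge2$, a power of two $h\le N/W$, and reals $u>0$ and $M\ge Wu$. Put

$$q=\lfloor N/(Wh)\rfloor,\qquad N_1=Whq,\qquad\mu=2\sqrt{JW/h},$$

so that $N_1\le N<2N_1$. We require

$$u\le q\rho/\mu,\qquad\text{and either }u\le1\text{ or }q=1.\tag{4.7}$$

There are $JW$ orthonormal bases of $\mathbb R^h$ such that vectors from different bases have inner product at most $\mu$ in absolute value. This is trivial if $h\le4JW$. Otherwise we use Kerdock's construction [5]: when $h'\ge4$ is a power of four, $\mathbb R^{h'}$ has $h'/2+1$ orthonormal bases with all cross inner products equal to $\pm h'^{-1/2}$. Apply it with $h'=h$, or with $h'=h/2$ and take direct sums.

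Give each group $W$ of these bases. For each of its $Wh$ basis vectors $v$, form a *class* of $q$ readings. With $s=M/(Wq)$ and $b=u/q\le s$, these readings have

$$\text{nominal vector }\sqrt s\,v,\qquad\text{displaced vector }\sqrt{s-b}\,v+\sqrt b\,e_v .$$

Here $e_v$ is a new orthogonal unit direction for each class.

Let $f(z)=h\log(1+Mz/N_1)$ and $\lambda=f'(N_1)$. Each of the remaining $N-N_1$ readings of a group gets its own new orthogonal direction, with squared norm $e^\lambda-1$. This serves as both its nominal and its displaced vector. By concavity of $f$,

$$R:=\lambda(N-N_1)\le\lambda N_1\le h\log(1+M).$$

Displacing one group preserves inner products within a class. It changes any other inner product by at most $b\mu\le\rho$, since $0\le s-\sqrt{s(s-b)}\le b$. So (4.1) holds.

Under $\mathbf F_j$, consider the Gram matrix of the class readings of group $j$. Its nonzero eigenvalues are $M-(W-1)u$, with multiplicity $h$, and $u$, with multiplicity $(W-1)h$. Selecting this group gives

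$$G_j^\star\ge h\log\bigl(1+M-(W-1)u\bigr)+(W-1)h\log(1+u)+R.\tag{4.8}$$

Now let a design $S$ contain $z$ class readings, of which $n_v\le q$ belong to class $v$. Their nominal Gram matrix has rank at most $h$ and trace $sz$. Hence, using concavity of $f$ again,

$$\tilde G(S)\le f(z)+\lambda(N-z)\le f(N_1)+R.$$

The true Gram matrix is $D\tilde C_SD+P$, where $D$ is a diagonal contraction and $P$ is the Gram matrix of the $e_v$ components. We have $\ell(D\tilde C_SD)=\ell(\tilde C_S^{1/2}D^2\tilde C_S^{1/2})\le\ell(\tilde C_S)$. Also $\ell(A+P)\le\ell(A)+\ell(P)$ for positive semidefinite matrices. Therefore

$$G_j(S)\le h\log(1+M)+R+\sum_{v\in\text{group }j}\log(1+bn_v).$$

In particular,

$$G_j^\star\le2h\log(1+M)+Wh\log(1+u).\tag{4.9}$$

Summed over all groups, the terms $\log(1+bn_v)$ total at most $N\log(1+b)\le2Whq\log(1+u/q)$. By (4.7) this is at most $3Wh\log(1+u)$. Thus

$$\frac1J\sum_jG_j(S)\le h\log(1+M)+R+\frac{3Wh}{J}\log(1+u).\tag{4.10}$$

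*Step 4: proof of (a).* If $\gamma<6$ or $N=1$, then $\psi(\gamma)\le4N\log(1+\rho)$. The claim follows from (4.6) with $J=2$ and $b=\min\{\rho,e^{\gamma/N}-1\}$.

Otherwise take $W=2$, $J=16$ and $M=3+4u$, so that $\mu\le12/\sqrt h$. Let $h$ be the largest power of two not exceeding $\min\{N/2,\gamma/6\}$. Note that

$$-\log\Bigl(1-\frac u{4(1+u)}\Bigr)\le\frac{u}{3(1+u)}\le\frac13\log(1+u).$$

By (4.8) and (4.10), the gap is at least $(1-\frac13-\frac38)h\log(1+u)\ge\frac h4\log(1+u)$. By (4.9), $G_j^\star\le4h\log(2+2u)$. We choose $u$ as follows.

- If $\gamma\le3N$, take $u=\min\{1,q\rho\sqrt h/12\}$. Since $h>\gamma/12$ and $qh>N/4$, the gap is at least a constant times $\min\{\gamma,N\rho\sqrt\gamma\}$. Also $\psi(\gamma)\le2N\rho\sqrt\gamma$.
- If $\gamma>3N$, then $h>N/4$ and $q=1$. Take $u=\min\{e^{\gamma/(8h)}-1,\rho\sqrt h/12\}$. The gap is at least a constant times $\min\{\gamma,N\log(1+\rho\sqrt N)\}$.

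In both cases (4.7) holds, and $h\le\gamma/6$ gives $G_j^\star\le\gamma$.

*Step 5: proof of (b).* Choose $J=W$, depending only on $\alpha$, such that $5+2\log_2W\le\alpha W/2$. If $N<W$ or $N\rho<4W^2$, then $\log(1+\rho+N\rho^2)\le(1+4W^2)\log(1+\rho)$. In that case (4.6) with $b=\rho$ suffices.

Otherwise let $h$ be the largest power of two not exceeding $\min\{N/W,(N\rho/(4W^2))^2\}$. Then

$$q\rho/\mu\ge N\rho/(4W^2\sqrt h)\ge1.$$

Take $M=Wu$ with $u\ge1$. The right side of (4.8) is at least $Wh\log(1+u)$. The right side of (4.10) is at most $(5+2\log_2W)h\log(1+u)$. So the gap is at least $\frac\alpha2Wh\log(1+u)$.

- If the second term in the minimum is the smaller, take $u=1$. The gap is $\Omega_\alpha(N^2\rho^2)$, which is $\Omega_\alpha(N(\rho+N\rho^2))$ because $N\rho\ge1$.
- Otherwise $h>N/(2W)$ and $q=1$. Take $u=\rho/\mu$. The gap is $\Omega_\alpha(N\log(1+\rho\sqrt N))$, and $(1+\rho\sqrt N)^2\ge1+\rho+N\rho^2$.

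Both choices satisfy (4.7). ∎

### 4.5. Refining the Proxy in Rounds

To go beyond Theorem 4.7, a procedure must use data. In this subsection we assume the following.

- The field $\mathbf G$ is $\Lambda$-Lipschitz on $\mathbb R^d$.
- All true trajectories lie in a known compact convex set $\mathcal D$, with Euclidean projection $\Pi$.
- On $\mathcal D$, the map $\phi$ is $L$-Lipschitz, $\|\phi\|\le\kappa$, and $\mathbf F=\Theta\phi$ for a linear operator with $\|\Theta\|\le B$.
- A pilot experiment may be read at one time in $[0,t_f]$ of our choosing.

Put $\tau=t_fe^{\Lambda t_f}$ and $\varepsilon=\tau L$. The parameter $\varepsilon$ measures the amplitude of the misspecification. Multiplying $\mathbf F$, $\phi$ and the noise by a common factor multiplies $\varepsilon$ by that factor, and leaves $B$, $\kappa/\sigma$ and $\Gamma$ unchanged.

**Algorithm 1** ($r$ rounds, pilot size $m\le K$, and $K'=K-(r-1)m\ge1$).

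1. Set $z_x^1(t)=\Pi\tilde y_x(t)$.
2. For $j=1,\dots,r-1$:
   - Apply the maximum-variance rule to $\{z_x^j(t):x\in\mathcal Y,\ 0\le t\le t_f\}$. This gives points $z_l=z^j_{x_l}(s_l)$, $l\le m$, and weights $w$.
   - Start experiment $l$ at $x_l$ and read $f_l=\mathbf F(y_{x_l}(s_l))+\epsilon_l$. Put $\hat{\mathbf F}_j(z)=\sum_lw_l(z)f_l$.
   - For every $x$, solve $\dot\xi=\mathbf G(\xi)+\hat{\mathbf F}_j(z_x^j(t))$ with $\xi(0)=x$. Set $z_x^{j+1}=\Pi\xi$.
3. Choose the last batch by $K'$ greedy steps with proxy states $z_x^r(t_i)$.

**Theorem 4.8.** *Suppose $\theta:=\varepsilon B(1+H)\le1/2$. Let $p\in(0,1)$ and $\beta=B+\sqrt d+\sqrt{2\log(nr/p)}$. With probability at least $1-p$, the last batch of Algorithm 1 alone satisfies (4.5) with*

$$\zeta=\varepsilon\sqrt{dN}\Bigl(\theta^{\,r-1}\frac{B\kappa}{\sigma}+\frac{2\beta H\bar\sigma}{\sigma\sqrt m}\Bigr).$$

*Proof.* Let $\Delta_j=\max_{x,t}|z_x^j(t)-y_x(t)|$. Projection does not increase the distance to a point of $\mathcal D$. Gronwall's inequality therefore gives $\Delta_1\le\tau B\kappa$ and

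$$\Delta_{j+1}\le e^{\Lambda t_f}\max_x\int_0^{t_f}\bigl|\hat{\mathbf F}_j(z_x^j(t))-\mathbf F(y_x(t))\bigr|\,dt.$$

Write $z=z_x^j(t)$, $y=y_x(t)$, $y_l=y_{x_l}(s_l)$ and $w_l=w_l(z)$. Then

$$\begin{aligned}\hat{\mathbf F}_j(z)-\mathbf F(y)={}&\bigl(\mathbf F(z)-\mathbf F(y)\bigr)+\sum_lw_l\bigl(\mathbf F(y_l)-\mathbf F(z_l)\bigr)\\&+\Theta\Bigl(\sum_lw_l\phi(z_l)-\phi(z)\Bigr)+\sum_lw_l\epsilon_l.\end{aligned}$$

By Lemma 3.1, the first two terms together have norm at most $BL(1+H)\Delta_j$. The third has norm at most $B\bar\sigma H/\sqrt m$.

For the last term, condition on the earlier rounds, which fixes the weights. Put $Q_x=\int_0^{t_f}|\sum_lw_l\epsilon_l|\,dt$ and $b=t_f\bar\sigma H/\sqrt m$. By Lemma 3.1, $Q_x$ is a $b$-Lipschitz function of the standardized noise, and $\mathbb EQ_x\le b\sqrt d$. Gaussian concentration [3] states that $\Pr(Q_x>\mathbb EQ_x+bu)\le e^{-u^2/2}$ for $u\ge0$.

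Take $u=\sqrt{2\log(nr/p)}$ and a union bound over candidates and rounds. With probability at least $1-p$,

$$\Delta_{j+1}\le\theta\Delta_j+\tau\beta\bar\sigma H/\sqrt m\qquad\text{for all }j<r.$$

Hence $\Delta_r\le\theta^{r-1}\tau B\kappa+2\tau\beta\bar\sigma H/\sqrt m$, and Corollary 4.6 applies. ∎

Call a sequence of problems, indexed by $K$, *polylogarithmic* if $d$, $T$, $B$, $\kappa/\sigma$, $\bar\sigma/\sigma$, $\Gamma$ and $\log n$ are eventually at most $(\log K)^{A_0}$ for a constant $A_0$. On a fixed domain, at fixed signal-to-noise ratio, the condition on $\Gamma$ holds for Gaussian RBF kernels [18]. It also holds for polynomial kernels, which have finite rank.

**Corollary 4.9.** *For polylogarithmic problems there is a constant $A$, depending only on $A_0$, with the following property. If $1\le r\le\log K$ and*

$$\varepsilon\le K^{-1/(2r)}(\log K)^{-A},$$

*then Algorithm 1 achieves $G(S)\ge(1-e^{-1}-o(1))G^\star-o(1)$ with probability at least $1-1/K$.*

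*Proof.* Take $m=\lfloor K/\log^2K\rfloor$ and $p=1/K$, so that $K'/K\to1$. For large $A$ we have $\theta\le\frac12K^{-1/(2r)}$. Both terms of $\zeta$ are then at most $(\log K)^{A_1-A}$, where $A_1$ depends only on $A_0$. Take $A>A_1$. ∎

The exponent $1/(2r)$ cannot be improved, even for the polynomial kernel of order one and with much richer observations.

**Theorem 4.10.** *Let $K$ be large, $1\le r\le\log K$, and $K^{-1/(2r)}\log^5K\le a\le1$. There is a polylogarithmic problem with kernel $a^2(1+\langle y,y'\rangle)$, noise $\Sigma_\epsilon=a^2I$, $B=1$ and $\varepsilon=e^3a$, together with a finite set of corrections, each with $G^\star\ge\log^4K$, such that the following holds. For every $r$-round procedure, one of these corrections gives*

$$\mathbb E\,G(S)=O(G^\star/\log K).$$

*This remains true if every experiment reveals its whole trajectory without noise.*

*Proof. Construction.* Take $T=1$, $t_1=t_f=1$ and $D=\lceil\log^4K\rceil$. Choose a set $U$ of $K^2$ unit vectors in $\mathbb R^h$, with $h=O(\log K)$ and pairwise inner products at most $1/2$. Normalized random sign vectors provide such a set, by Hoeffding's inequality. Choose a coloring $c:U\to\{1,\dots,D\}$ that uses each color at least $K$ times.

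The state consists of the blocks

$$u_0,\dots,u_r\in\mathbb R^h,\qquad g_1,\dots,g_r\in\mathbb R,\qquad v_1,\dots,v_{r-1}\in\mathbb R^h,\qquad v_r\in\mathbb R^D.$$

We write $v_0$ for $u_0$. The candidates are the states with all $u_i\in U$ and all other blocks zero. For a hidden vector $(\vartheta_0,\dots,\vartheta_{r-1})\in U^r$, every $u_i$ stays constant, and for $1\le i\le r$,

$$\dot g_i=a\langle\vartheta_{i-1},v_{i-1}\rangle-\tfrac a2|v_{i-1}|,\qquad\dot v_i=[g_i]\,\chi_i(u_i).$$

Here $[g]$ is $g$ clipped to $[0,1]$. For $i<r$, $\chi_i$ is the projection onto the unit ball, and

$$\chi_r(u)=\sum_{u'\in U}(1-2|u-u'|)_+\,e_{c(u')}.$$

Points of $U$ are at least distance 1 apart, so each $\chi_i$ is 2-Lipschitz and bounded by 1.

The terms $a\langle\vartheta_{i-1},v_{i-1}\rangle$ form $\mathbf F$, and the other terms form $\mathbf G$. Different output blocks use disjoint input blocks. Hence we may take $\Lambda=3$, and with $\phi(y)=a(1,y)$ we have $L=a$ and $B=1$.

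*Trajectories.* The *depth* of a candidate is the largest $i\le r$ such that $u_l=\vartheta_l$ for all $l<i$. By induction, for $1\le i\le\text{depth}$,

$$g_i(t)=\frac{(a/2)^it^{2i-1}}{(2i-1)!},\qquad v_i(t)=\frac{(a/2)^it^{2i}}{(2i)!}\chi_i(u_i).$$

At the next index, $\langle\vartheta_{i-1},u_{i-1}\rangle\le1/2$ forces $g_i\le0$ and $v_i=0$. All later $g_i$ and $v_i$ vanish.

Trajectories thus stay in a ball $\mathcal D$ of radius $O(\sqrt r)$. Also $d=O(\log^4K)$, $\Gamma=O(d\log K)$ and $\log n=O(\log^2K)$, so the problem is polylogarithmic.

*The optimum.* A candidate of depth $r$ ends with $v_r=\omega e_{c(u_r)}$, where $\omega=(a/2)^r/(2r)!\ge(a/(8r^2))^r$. The hypotheses give $K\omega^2\ge(\log^3K/8)^{2r}\ge2D$. Select $\lfloor K/D\rfloor$ such candidates of each color. Their Gram matrix dominates the contribution of the $v_r$ block, so

$$G^\star\ge dD\log(1+\lfloor K/D\rfloor\omega^2)\ge dD\log2.$$

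*The procedure.* Draw the hidden vector uniformly. Noisy readings can be generated from whole trajectories, so it suffices to treat procedures that observe trajectories. Consider a simulated run in which batch $j$ is answered with $\vartheta_j,\dots,\vartheta_{r-1}$ replaced by zero. On inconsistent answers, let the procedure continue arbitrarily within its budget.

In this run, the choice of batch $j$ is independent of $\vartheta_{j-1}$. Except with probability $K/|U|=1/K$, no candidate in any batch $j$ has $u_{j-1}=\vartheta_{j-1}$. On that event, every candidate in batch $j$ has depth at most $j-1$. Its blocks $v_j,\dots,v_r$ vanish, so the simulated answer equals the true one. By induction on $j$, the simulated and true runs coincide.

All selected candidates then have $v_r=0$. Their features lie in a space of dimension $O(rh)=O(\log^2K)$ and have squared norm $O(ra^2)$. Consequently $G(S)=O(d\log^3K)$. Therefore $\mathbb E[G(S)/G^\star]\le O(1/\log K)+1/K$, and some hidden vector attains this bound. ∎

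### 4.6. Smooth Dynamics

We return to the fixed time grid of Section 2.2, and no longer assume that $\mathbf F$ is small or of the form $\Theta\phi$. Instead, let $\mathcal Y\subset[0,1]^d$. For an integer $s\ge1$, suppose $\mathbf G+\mathbf F\in C^s(\mathbb R^d)$, with all partial derivatives of orders $1,\dots,s$ bounded by $M$. As before, $\phi$ is $L$-Lipschitz on a known compact convex set $\mathcal D$ containing the true trajectories.

**Theorem 4.11.**

*(a) Let $s>d/2$, and fix $d,s,M,T,t_f$ and $L/\sigma$. A deterministic two-round procedure achieves*

$$G(S)\ge(1-e^{-1}-o(1))G^\star-o(1)\qquad(K\to\infty),$$

*uniformly over all such problems.*

*(b) Let $s\le d/2$ and $M=T=t_f=L=\sigma=1$. For each $\alpha\in(0,1)$ there is a $c>0$ with the following property. For every $K$ and every procedure, even one with $K$ rounds, some such problem has $G^\star\ge c$ and $\mathbb E\,G(S)\le\alpha G^\star$.*

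*Proof.* (a) The variational equations and Gronwall's inequality bound the order-$s$ derivatives of $x\mapsto y_x(t_i)$ in terms of $d,s,M,t_f$. Let $\pi(x)\in\mathbb R^P$ list the monomials of degree less than $s$. Put $m=\lfloor K/\log K\rfloor$ and $\nu=\lfloor(m/P)^{1/d}\rfloor$, and cut the cube into $\nu^d$ equal cells.

In each cell, choose at most $P$ candidates $x_l$ such that every candidate $x$ in that cell has $\pi(x)=\sum_lc_l(x)\pi(x_l)$ with $|c_l(x)|\le2$. A maximum-volume basis of the span has this property by Cramer's rule, and a basis with this property can be found in polynomial time [2].

Run these at most $m$ experiments, and predict

$$z_x(t_i)=\Pi\sum_lc_l(x)\,y_{x_l}(t_i).$$

The weights reproduce all polynomials of degree less than $s$. Taylor's theorem therefore bounds the prediction error by $\Delta=O(\nu^{-s})=O(m^{-s/d})$. Apply Corollary 4.6 with $K'=K-m$. Since $s>d/2$, we have $\zeta=O(\sqrt K\,m^{-s/d})\to0$.

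(b) Take $\mathbf G=0$, $t_1=1$ and $\Sigma_\epsilon=I$. Let $\nu=\lceil(K/\alpha)^{1/d}\rceil$, and let $o_j$ be the centers of the $\nu^d$ cells. Fix a smooth $\chi$ that equals 1 on the ball of radius $1/4$ and is supported in the ball of radius $1/2$. Set

$$\mathbf F_j(y)=\omega\,\chi(\nu(y-o_j))\,e_1,\qquad\omega=c_0\nu^{-s},$$

where $c_0=c_0(d,s)\le1/8$ is small enough for the derivative bounds to hold. Put $K$ candidates within $\omega/4$ of each center, and take the scalar feature $\phi(y)=\operatorname{dist}(y,\mathcal Y)$.

Under $\mathbf F_j$, the candidates in cell $j$ move by $\omega e_1$ and end at distance at least $\omega/2$ from $\mathcal Y$. Thus $G^\star\ge\log(1+K\omega^2/4)$. This is bounded below because $K\omega^2\ge c_0^2K\nu^{-d}\ge c_0^2\alpha2^{-d}$.

All other candidates stay at rest, have feature zero, and produce data that do not depend on $j$. For uniform $j$, a procedure starts some experiment in cell $j$ with probability at most $K/\nu^d\le\alpha$. Otherwise $G(S)=0$. Hence $\mathbb E[G(S)/G^\star]\le\alpha$, and some $j$ attains this bound. ∎

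## 5. Numerical Comparison

We evaluate the closed-form bounds for the planar design example of [17], where $d=2$, $K=9$ and $T=11$. For Theorem 4.1 we use its weaker form $dN\log(1+\rho\sqrt N)$.

| $\rho$ | Bound (1.1) | Theorem 4.1 |
|---|---|---|
| $10^{-5}$ | 5.6 | 0.020 |
| $10^{-4}$ | 64.7 | 0.197 |
| $10^{-3}$ | $\infty$ | 1.96 |

That example uses an RBF kernel of variance $4\cdot10^{-5}$ and unit bandwidth, with $\sigma^2=10^{-4}$. The corollary of [17] for shift-invariant kernels is then finite only for trajectory errors $\Delta<7.4\cdot10^{-4}$. Corollary 4.3 gives $|\sqrt{G}-\sqrt{\tilde G}|\le8.9\,\Delta$ for every $\Delta$.

## 6. Conclusions and Future Extensions

We have determined, up to constants, the worst-case cost of planning experiments on a misspecified model under the hypothesis of [17]. We have also found the amplitude exponent at which $r$ rounds remove that cost, and the smoothness at which two rounds remove it for corrections of any fixed size. The factor $1-1/e$, which comes from greedy optimization, is unchanged.

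Several questions remain. The lower bounds in Theorems 4.7 and 4.11 use specially constructed kernels, and the one in Theorem 4.10 uses a slowly growing dimension. A particular kernel in a fixed dimension may therefore allow better guarantees. We have not determined the trade-off between rounds and amplitude when the information gain grows polynomially, as for Matérn kernels. Finally, Theorem 4.11(a) relies on exactly recorded states, while Algorithm 1 uses only noisy readings but chooses their times. It would be useful to treat noisy states on a fixed time grid.
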